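# CLOSENESS TO TARGET WHEN THE PERFORMANCE MEASURE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

An unreplicated lattice experiment is run on a signal factor $x$ and $q$ control factors $z$. The response has mean $f(x,z)$ and variance $V\{f(x,z),z\}$, where $f$ and $V$ are unknown and have $\nu_1>0$ and $\nu_2>2$ derivatives. We seek the control setting of least variance with the mean on target, assuming that this minimum is nondegenerate and that $x$ can carry the mean across an interval of targets. We find the minimax rate in three situations: the variance is a performance measure independent of adjustment (PERMIA); a PERMIA exists but is unknown; none need exist. For the last two, a region contained in $\{\nu_1<q/(q+1),\ \nu_2<8/3\}$ is left open. If $\nu_1\ge1$, ignorance of the PERMIA costs nothing in rate. For rougher means it can cost a power of the sample size.

**1. Introduction.** In the closeness-to-target problem of Box (1988), a process is to be run with its mean at a given value and its variance as small as possible. The engineer has a signal factor $x$ and a vector $z$ of $q$ control factors. Write $f(x,z)$ for the mean, and $V(t,z)$ for the variance which results from using $z$ and adjusting the mean to $t$. León, Shoemaker and Kacker (1987) explained Taguchi's two-step solution by the notion of a PERMIA. In the present notation, $g(z)$ is a PERMIA if

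$$V(t,z)=\Phi\{t,g(z)\},\qquad \Phi(t,\cdot)\text{ strictly increasing}. \tag{1.1}$$

One then finds the minimizer $z_0$ of $g$, and afterwards the value $x_0$ which puts $f(\cdot,z_0)$ on target. Carroll and Hall (1990) studied nonparametric estimation of $(x_0,z_0)$ when $q=1$ and it is known that $V(t,z)=g(z)$.

Much of the debate over Taguchi's method concerns the choice of $\Phi$. Think of a coating whose thickness is adjusted through the deposition time. If disturbances are proportional to thickness then $V=t^2g(z)$, which leads to Taguchi's signal-to-noise ratio. If they accumulate independently then $V=tg(z)$, and if they arise only in finishing then $V=g(z)$. A wrong guess will generally select a wrong setting however large the experiment, since it rewards $z$ for its effect on the mean. We therefore ask how much accuracy is lost by not knowing the PERMIA, and how much is gained from its mere existence.

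We compare three situations.

0. $V(t,z)$ does not depend on $t$.
1. The minimizer of $V(t,\cdot)$ is the same for all $t$ in an interval around the target. This is weaker than (1.1) with $\Phi$ and $g$ unknown.
2. The minimizer may vary with $t$.

Let one observation be taken at each of $N$ lattice points in $d=q+1$ dimensions, with errors having bounded fourth moments. Suppose $f$ has $\nu_1>0$ derivatives, $V$ has $\nu_2>2$ derivatives, the minimum is interior and nondegenerate in the sense of (2.3), and each mean in the interval can be attained at each $z$. Put $\kappa=\max(1,1/\nu_1)$ and

$$s_0=2\nu_2+q,\quad s_1=s_0+\kappa-1,\quad s_2=s_0+\kappa,\qquad e_i=\max\{s_i,\ d\nu_2/(2\nu_1)\}. \tag{1.2}$$

In Sections 2 and 3 we prove that in situation $i$,

$$\inf_{\hat z}\ \sup_{f,V}\ E|\hat z-z_0|\asymp N^{-(\nu_2-1)/e_i}. \tag{1.3}$$

The lower bounds hold for all $\nu_1>0$ and $\nu_2>2$, provided the constants defining the function classes are not too restrictive. The upper bounds for $i=1,2$ require

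$$2+d/\nu_1<e_1. \tag{1.4}$$

This condition fails exactly when $d(\nu_2-2)/4\le\nu_1\le q/(2\nu_2+q-3)$. It therefore holds whenever $\nu_1\ge q/(q+1)$ or $\nu_2\ge8/3$. We do not determine the rates for $i=1,2$ when (1.4) fails.

If $\nu_1\ge1$ then $e_1=e_0$. Thus for a Lipschitz mean, the whole gain in rate from a PERMIA is available without knowing what the PERMIA is. The same is true of $x_0$ when $f$ increases in $x$ with slope bounded away from zero. In particular, the rates found by Carroll and Hall for $q=1$ and $\nu_1>1$ survive when their assumption $V(t,z)=g(z)$ is replaced by that of situation 1. For rougher means the conclusion changes. If $q=1$ and $(\nu_2-1)/(2\nu_2)<\nu_1<1$ then $e_1>e_0$, and every estimator loses a power of $N$.

The exponents can be understood by counting. To locate $z_0$ within $b^{\nu_2-1}$ we must resolve $V$ to accuracy $b^{\nu_2}$ on cells of side $b$ in $(t,z)$, and this takes $b^{-2\nu_2}$ observations. In situation 0 all $Nb^q$ observations with $z$ near $z_0$ are useful. Otherwise, runs can be compared only if their means are nearly equal. A rough mean may cross a cell while $x$ travels only $b^\kappa$, so a cell may hold as few as $Nb^{q+\kappa}$ observations. Situation 2 allows a bounded number of cells to be used, and situation 1 allows $1/b$ of them to be pooled. This accounts for $s_0,s_1,s_2$. Finally, variation of $f$ between neighbouring design points can imitate a variance of size $N^{-2\nu_1/d}$, which must not exceed $b^{\nu_2}$.

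The difficulty is that the first argument of $V$ is not observed. When $q=\nu_1=1$ it can be estimated only to within $N^{-1/4}$, while the accuracy required is better than $N^{-2/5}$. We use an estimate of $f$ to sort the runs into groups, estimate the moments of $f$ within each group almost without bias, and solve the resulting equations in such a way that their errors average out over the cells.

Section 4 treats Box's model, in which the variance is a PERMIA after a monotone transformation. We allow the transformation to be arbitrary, and the error distribution to be unknown but smooth with positive density. For $\nu_1\ge1$ the rate of situation 0 is then attained using only the classification of each part as undersize, acceptable or oversize.

Box (1988) and Nair and Pregibon (1986) proposed choosing the performance measure from the data within parametric families, and León and Wu (1992) developed the population theory. Nonparametric estimation of variance as a function of the mean goes back at least to Carroll (1982). Our pooling is a form of marginal integration [Newey (1994), Linton and Nielsen (1995)], applied to a generated covariate in the sense of Mammen, Rothe and Schienle (2012). The moment equations are related to those of Hausman, Newey, Ichimura and Powell (1991) for polynomial errors in variables, and the bias corrections to those of Robins, Li, Tchetgen and van der Vaart (2008).

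Sharp results on the effect of a rough mean, when the variance is a smooth function of observed covariates, are due to Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). Our treatment of situation 0 follows their methods. For random designs see Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026). We know of no earlier minimax result for situations 1 and 2.

**2. Fixed design case.** Let $N=n^d$. At each $w=(x,z)\in\{1/n,\dots,1\}^d$ we observe

$$Y_w=f(w)+V\{f(w),z\}^{1/2}\varepsilon_w. \tag{2.1}$$

The errors are independent, with $E\varepsilon_w=0$, $E\varepsilon_w^2=1$ and $E\varepsilon_w^4\le B$. Their distributions may vary with $w$. We choose units so that the target is $0$ and the interval around it is $[-1,1]$.

Let $\langle\nu\rangle$ be the greatest integer strictly below $\nu$. Call a function $\nu$-smooth if its partial derivatives of orders $0,\dots,\langle\nu\rangle$ are bounded by $B$, and those of order $\langle\nu\rangle$ are Hölder continuous with exponent $\nu-\langle\nu\rangle$ and constant $B$. Fix $\nu_1>0$, $\nu_2>2$, $c>0$ and $0<\delta<\frac12$, and put $\mathscr Z=[\delta,1-\delta]^q$. Let $\mathscr F$ be the class of $\nu_1$-smooth functions on $[0,1]^d$ such that

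$$f(0,z)\le-1,\qquad f(1,z)\ge1\qquad\text{for all }z. \tag{2.2}$$

Let $\mathscr V_2$ be the class of functions $V:\mathbb R\times[0,1]^q\to[0,B]$ which are $\nu_2$-smooth on $[-1,1]\times[0,1]^q$ and which, for some $z_0\in\mathscr Z$, satisfy

$$(z-z_0)^T\nabla_zV(t,z)\ge c|z-z_0|^2\qquad\text{for all }z \tag{2.3}$$

at $t=0$. Let $\mathscr V_1$ be the subclass for which (2.3) holds at every $t\in[-1,1]$ with the same $z_0$. Let $\mathscr V_0$ consist of the members of $\mathscr V_1$ which do not depend on $t$. Condition (2.3) holds for a strongly convex function with minimum at $z_0$. It implies that $z_0$ is the unique minimizer and that $\nabla_zV(t,z_0)=0$.

Our estimators may depend on $q,\nu_1,\nu_2,B,c$ and $\delta$. Constants $C$ depend only on these quantities, and inequalities are asserted for all large $n$, uniformly over the classes. Put $b_i=N^{-1/e_i}$ and $l=\langle\nu_2\rangle\ge2$. By (1.2),

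$$n^{-2\nu_1}\le b_i^{\nu_2},\qquad Nb_i^{s_i}\ge1,\qquad nb_i^\kappa\to\infty. \tag{2.4}$$

The last relation follows from $e_i>d$ if $\nu_1\ge1$, and from the first relation if $\nu_1<1$.

We shall use a standard property of local polynomial estimators of $f$ of degree $\langle\nu_1\rangle$ and bandwidth $h\to0$. On a rectangular lattice of $N'$ points which fills the cube with spacing $o(h)$, the estimator at any point has bias at most $Ch^{\nu_1}$ and variance at most $C/(N'h^d)$, and involves only data within distance $h$.

Cut each design line parallel to the $x$ axis into consecutive blocks of $1+l(\langle\nu_1\rangle+1)$ points, discarding any remainder. Allot the blocks on each line cyclically to subsamples $1,\dots,5$. Call the first point $w$ of a block its *anchor*, and divide the other points into $l$ equal groups. Let $Z_{wr}$ be the value at $w$ of the polynomial of degree $\langle\nu_1\rangle$ in $x$ which interpolates the responses in group $r$. Then $Y_w,Z_{w1},\dots,Z_{wl}$ are independent with bounded fourth moments, and

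$$|EZ_{wr}-f(w)|\le Cn^{-\nu_1}. \tag{2.5}$$

Subsample 1 provides a pilot estimator. Deal its anchors cyclically, by $x$ coordinate, into $2\lceil8\log N\rceil+1$ lattices. Compute a local polynomial estimator with bandwidth $N^{-1/(2\nu_1+d)}$ from each, and let $\tilde f$ be their pointwise median. By Chebyshev's inequality each has error at most $C(\log N)^{1/2}N^{-\nu_1/(2\nu_1+d)}$ at a given point, with probability at least $\frac34$. By Hoeffding's inequality the median obeys this bound with probability at least $1-N^{-2}$. Hence the event

$$\max_w|\tilde f(w)-f(w)|\le N^{-\nu_1/(2\nu_1+d)}\log N \tag{2.6}$$

has probability at least $1-N^{-1}$. Under (1.4) the right-hand side is $o(b_1)$, and $b_1\le b_2$. We write $E_1$ for expectation conditional on any realization of subsample 1 satisfying (2.6), and $\|\cdot\|$ for $(E_1|\cdot|^2)^{1/2}$.

For $u\in\mathbb R^d$, let $\phi(u)$ be the vector of monomials $u^a$, where $a=(a_0,\dots,a_q)$ has total degree $|a|\le l$. Let $D$ be their number. Choose $u_1,\dots,u_D\in(-1,1)^d$ so that the matrix $M_0$ with rows $\phi(u_j)^T$ is invertible. Choose $\lambda_0>0$ so that the matrices whose entries are within $\lambda_0$ of those of $M_0$ have uniformly bounded inverses, and call this set of matrices $\mathscr M$. Then choose $\lambda>0$ so that $|u-u_j|_\infty\le2\lambda$ implies $u\in(-1,1)^d$ and $|\phi(u)-\phi(u_j)|_\infty\le\lambda_0/2$.

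Now take a centre $(t,\zeta)\in[-\frac12,\frac12]\times\mathscr Z$, a bandwidth $b\in\{b_1,b_2\}$, and one of the subsamples 2 and 3. Let $S_j$ be the set of anchors $w=(x,z)$ of that subsample for which

$$\big|b^{-1}(\tilde f(w)-t,\ z-\zeta)-u_j\big|_\infty\le\lambda .$$

For $0\le k\le l$, estimate $\{f(w)-t\}^k$ by

$$P_{wk}=\prod_{r=1}^k(Z_{wr}-t)+\sum_{r=1}^k(Y_w-Z_{wr})\prod_{r'\le k,\ r'\ne r}(Z_{wr'}-t). \tag{2.7}$$

Let $X_w$ be the vector with components $b^{-|a|}P_{wa_0}(z-\zeta)^{(a_1,\dots,a_q)}$. Define the vector $\hat Q$ and the matrix $\hat M$ by taking their $j$th rows to be the averages over $S_j$ of $Y_w^2$ and $X_w^T$, respectively. Empty averages are zero. A subscript $a$ on a matrix denotes a column.

Put $W(t,z)=V(t,z)+t^2$. Then $EY_w^2=W\{f(w),z\}$ and $\nabla_zW=\nabla_zV$. Let $W_a=\partial^aW/a!$. The vector $\theta$ with components $b^{|a|}W_a(t,\zeta)$ belongs to

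$$\Theta=\{\vartheta:\ |\vartheta_a|\le(B+2)b^{|a|}\text{ for all }a\}.$$

Our first estimator uses subsample 2 and $b=b_2$. Let $\check\theta$ minimize $|\hat Q-\hat M\vartheta|$ over $\Theta$, and put $\check W_a(t,\zeta)=b_2^{-|a|}\check\theta_a$.

THEOREM 2.1. *Assume* (1.4), $f\in\mathscr F$ *and* $V\in\mathscr V_2$. *Then for $|t|\le\frac12$, $\zeta\in\mathscr Z$ and $|a|\le l$,*

$$\|\check W_a(t,\zeta)-W_a(t,\zeta)\|\le Cb_2^{\nu_2-|a|}.$$

REMARK 2.1. When $\nu_1\ge1$ and $e_2=s_2$, this is the rate of Stone (1980) for a regression function of $d$ observed covariates, although one covariate is unobserved.

Our second estimator pools over $t$. It uses subsample 3 and $b=b_1$. At this bandwidth the column of $\hat M$ with index $a^*=(l,0,\dots,0)$ may be too noisy for $\hat M$ to be inverted, so we need a steadier version of it. Put

$$\rho=(b_1/b_2)^{\nu_2-l},\qquad h=(b_1\rho)^{1/\nu_1}.$$

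Deal the anchors of subsample 4 into $l$ lattices, and compute from them local polynomial estimators $\hat f_1,\dots,\hat f_l$ with bandwidth $h$. Put $\Pi_w=\prod_r[\{\hat f_r(w)-t\}/b_1]$. Form $\bar M$ from $\hat M$ by replacing entry $j$ of column $a^*$ with the average of $\Pi_w$ over $S_j$, for each $j$, and then truncating every entry so that the matrix lies in $\mathscr M$. Define

$$\tilde\theta_a=b_1^{|a|}\check W_a(t,\zeta),\qquad \hat\theta=\tilde\theta+\bar M^{-1}(\hat Q-\hat M\tilde\theta). \tag{2.8}$$

Do this at each centre $(t_k,\zeta)$, where $t_k=2kb_1$ and $1\le k\le K=\lfloor1/(4b_1)\rfloor$. Let $\hat\gamma(\zeta)$ be the average over $k$ of the $q$-vector formed by those components of $\hat\theta/b_1$ which have $a_0=0$ and $|a|=1$.

THEOREM 2.2. *Under the conditions of Theorem* 2.1, *for each* $\zeta\in\mathscr Z$,

$$\Big\|\hat\gamma(\zeta)-K^{-1}\sum_k\nabla_zV(t_k,\zeta)\Big\|\le Cb_1^{\nu_2-1}.$$

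REMARK 2.2. The levels $t_k$ and their weights are the same for every $\zeta$. Hence, if $V\in\mathscr V_1$, the function $K^{-1}\sum_kV(t_k,\cdot)$ is minimized at $z_0$. It takes the place of the unknown PERMIA.

These estimators of gradients lead to estimators of the settings. For $\nu_1\ge1$, let $\mathscr F'$ be the class of $f\in\mathscr F$ such that $f(x',z)-f(x,z)\ge c(x'-x)$ whenever $x'>x$. For such $f$, let $x_0$ solve $f(x_0,z_0)=0$.

THEOREM 2.3. *Let $i\in\{0,1,2\}$, and assume* (1.4) *if $i\ne0$. There is an estimator $\hat z_i$ such that*

$$\sup_{f\in\mathscr F,\,V\in\mathscr V_i}E|\hat z_i-z_0|\le CN^{-(\nu_2-1)/e_i}. \tag{2.9}$$

*If $\nu_1\ge1$, there is also an estimator $\hat x_i$ such that*

$$\sup_{f\in\mathscr F',\,V\in\mathscr V_i}E|\hat x_i-x_0|\le C\max\{N^{-\nu_1/(2\nu_1+d)},\ N^{-(\nu_2-1)/e_i}\}. \tag{2.10}$$

REMARK 2.3. One need not know whether a PERMIA exists. Assume (1.4), and let $\ell_N\to\infty$ arbitrarily slowly. Use $\hat z_1$ if $|\hat z_1-\hat z_2|\le\ell_Nb_2^{\nu_2-1}$, and $\hat z_2$ otherwise. On $\mathscr V_1$ this rule chooses $\hat z_1$ with probability at least $1-C/\ell_N$, by Markov's inequality, so its error is $O_p(b_1^{\nu_2-1})$. On $\mathscr V_2$ its error is $O_p(\ell_Nb_2^{\nu_2-1})$, by the triangle inequality.

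REMARK 2.4. Variance can be replaced by another loss $L(y,t)$. Suppose that for each target $t\in[-1,1]$, the variable $L(Y_w,t)$ has variance at most $B$ and mean $R_t\{f(w),z\}$, where $R_t$ is $\nu_2$-smooth. Impose (2.3) on $R_t(t,z)$. Then (2.9) for $i=1,2$ holds with the same proof, on using $L(Y_w,t)$ and $R_t$ in place of $Y_w^2$ and $W$ at the centre $(t,\zeta)$.

REMARK 2.5. For $q=1$ and $\nu_1<\nu_2/(\nu_2+1)$, Carroll and Hall [(1990), (1.5)] state that the optimal rate in situation 0 is that of (2.9) with $e_0$ replaced by the larger number $\nu_2+\nu_2/\nu_1$. Our proof for $i=0$ does not use (2.2), so it applies to their classes and shows that this lower bound is incorrect. The mean begins to matter at $\nu_1=\nu_2/(2\nu_2+1)$. Wang, Brown, Cai and Levine (2008) made the corresponding correction for univariate variance functions.

PROOF OF THEOREM 2.1. The following lemma is used at both bandwidths.

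LEMMA 2.1. *Let $b\in\{b_1,b_2\}$, $m=Nb^{q+\kappa}$, $Q=E_1\hat Q$ and $M=E_1\hat M$. Then each $S_j$ has at least $m/C$ elements, $M\in\mathscr M$, and*

$$|Q-M\theta|\le Cb^{\nu_2},\qquad\|\hat Q-Q\|\le Cm^{-1/2},\qquad\|\hat M_a-M_a\|\le Cb^{-a_0}m^{-1/2}.$$

To prove the lemma, write $u_j=(u_{j0},u_j')$. At least $(nb)^q/C$ design values of $z$ satisfy $|z-\zeta-bu_j'|_\infty\le\lambda b$. For each of them, (2.2) and continuity give an $x$ with $f(x,z)=t+bu_{j0}$. Since $|f(x',z)-f(x,z)|\le B|x'-x|^{1/\kappa}$, the mean stays within $\lambda b/2$ of that value on an interval of length $b^\kappa/C$. By (2.4) this interval contains at least $nb^\kappa/C$ anchors of the subsample, and by (2.6) they all lie in $S_j$. This proves the first assertion. The last two follow, because blocks are independent and $Y_w^2$ and $P_{wk}$ have bounded variances.

For $w\in S_j$ put $y=f(w)-t$ and $u(w)=(y,z-\zeta)/b$. By (2.6), $|u(w)-u_j|_\infty\le2\lambda$, and so $|y|\le b$. Let $\beta_r=EZ_{wr}-f(w)$, which is $O(n^{-\nu_1})=o(b)$. Expand

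$$y^k=\prod_{r\le k}\{(y+\beta_r)-\beta_r\}.$$

By independence, the terms containing at most one factor $-\beta_r$ sum to $EP_{wk}$. Thus $EP_{wk}-y^k$ vanishes for $k\le1$, and is $O(n^{-2\nu_1}b^{k-2})$ for $k\ge2$. By (2.4),

$$|EX_{wa}-u(w)^a|\le Cb^{\nu_2-2}I(a_0\ge2). \tag{2.11}$$

Since $\nu_2>2$, this gives $M\in\mathscr M$. Since $|\theta_a|\le Cb^2$ when $a_0\ge2$, it also gives $EX_w^T\theta=\phi\{u(w)\}^T\theta+O(b^{\nu_2})$. By Taylor's theorem the right-hand side is $EY_w^2+O(b^{\nu_2})$. The lemma follows.

Now take $b=b_2$, so that $m\ge b^{-2\nu_2}$. Let $\Delta$ be the supremum of $|\hat Q-Q-(\hat M-M)\vartheta|$ over $\vartheta\in\Theta$. By the lemma and the definition of $\Theta$, $\|\Delta\|\le Cb^{\nu_2}$. By the minimizing property of $\check\theta$,

$$|M(\check\theta-\theta)|\le|Q-M\check\theta|+|Q-M\theta|\le2\Delta+2|Q-M\theta|.$$

Since $M^{-1}$ is bounded, $\|\check\theta-\theta\|\le Cb^{\nu_2}$. □

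PROOF OF THEOREM 2.2. Here $b=b_1$ and $m\ge b^{1-2\nu_2}$. Since $0\le e_2-e_1\le1$,

$$b^{1/2}\le b^{1/e_2}\le b/b_2\le1. \tag{2.12}$$

Fix a centre. We first show that

$$\|\bar M_a-M_a\|\le C(b/b_2)^{\nu_2-|a|}\ \text{ for all }a,\qquad \|\bar M_a-M_a\|\le Cb^{1/2}\ \text{ for }a\ne a^*. \tag{2.13}$$

Truncation can only reduce these errors, because $M\in\mathscr M$. If $a\ne a^*$ then $\nu_2-a_0>1$, and Lemma 2.1 bounds the error by $Cb^{\nu_2-a_0-1/2}\le Cb^{(\nu_2-a_0)/2}$. With (2.12), this gives both bounds.

For $a=a^*$ we must obtain the bound $C\rho$. By (2.12), $\rho\ge b^{(\nu_2-l)/e_2}$. Since $(\nu_2-l)/e_2<(\nu_2-2)/2$, we have $n^{-\nu_1}\le b^{\nu_2/2}=o(b\rho)$, that is, $nh\to\infty$. The factors of $\Pi_w$ are therefore independent variables with bounded means, biases $O(\rho)$ and variances $O(\Lambda)$, where

$$\Lambda=(Nh^db^2)^{-1}=\rho^{-d/\nu_1}\big(Nb^{2+d/\nu_1}\big)^{-1}\le\rho^{-d/\nu_1}$$

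by (1.4). As $b^{\nu_2-2}\le\rho$, (2.11) shows that $E\Pi_w-EX_{wa^*}=O(\rho)$. Also $\operatorname{var}\Pi_w\le C\Lambda\rho^{-(l-1)d/\nu_1}$, and each $\Pi_w$ is independent of all but $CNh^d$ of the others. The average over $S_j$ thus has variance at most

$$Cm^{-1}Nh^d\Lambda\rho^{-(l-1)d/\nu_1}\le Cb^{2\nu_2-3}\rho^{-(l-1)d/\nu_1}.$$

Now $d/\nu_1\le2e_2/\nu_2$ and $l<\nu_2<e_2$, so $2+(l-1)d/\nu_1\le2e_2$. Hence

$$\rho^{2+(l-1)d/\nu_1}\ge\rho^{2e_2}\ge b^{2(\nu_2-l)}\ge b^{2\nu_2-3}.$$

The variance is therefore at most $C\rho^2$, which completes the proof of (2.13).

Put $\xi=\hat Q-Q-(\hat M-M)\tilde\theta$. From (2.8),

$$\hat\theta-\theta=\bar M^{-1}(\bar M-M)(\tilde\theta-\theta)+\bar M^{-1}(Q-M\theta)+\bar M^{-1}\xi. \tag{2.14}$$

Given subsample 1, $\bar M$ and $\tilde\theta$ are independent. By (2.13) and Theorem 2.1, the first term on the right has norm at most

$$C\sum_a(b/b_2)^{\nu_2-|a|}\,b^{|a|}\,b_2^{\nu_2-|a|}\le Cb^{\nu_2}.$$

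The second term is $O(b^{\nu_2})$ by Lemma 2.1.

For the third term, let $E'$ denote expectation given subsamples 1, 2 and 4. Then $E'\xi=0$, and $E'|\xi|^2\le C/m\le Cb^{2\nu_2-1}$ because $\tilde\theta\in\Theta$. Let $M^\circ\in\mathscr M$ be the matrix $M$ with column $a^*$ replaced by that of $\bar M$. It is fixed by the conditioning, and $E'|\bar M-M^\circ|^2\le Cb$ by (2.13). By the Cauchy–Schwarz inequality,

$$|E'(\bar M^{-1}\xi)|=\big|E'[\{\bar M^{-1}-(M^\circ)^{-1}\}\xi]\big|\le Cb^{1/2}b^{\nu_2-1/2}=Cb^{\nu_2}.$$

The blocks of subsample 3 used at the $k$th centre have $|\tilde f(w)-t_k|<b$, so different centres use different blocks. The $K$ versions of $\bar M^{-1}\xi$ are therefore conditionally independent, and their average has conditional mean square at most $Cb^{2\nu_2}+Cb^{2\nu_2-1}/K\le Cb^{2\nu_2}$. Average (2.14) over $k$ and divide by $b$. □

PROOF OF THEOREM 2.3. We pass from gradients to minimizers by gradient descent, as do Akhavan, Gogolashvili and Tsybakov (2024) in ordinary regression. Rounding the iterates allows us to work with pointwise second moments only.

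LEMMA 2.2. *Let $\mathscr C$ be a closed cube and $z_0\in\mathscr C$. Suppose that for each $z\in\mathscr C$,*

$$(z-z_0)^T\gamma(z)\ge c|z-z_0|^2,\qquad|\gamma(z)|\le c'|z-z_0|,\qquad E|\hat\gamma(z)-\gamma(z)|^2\le\sigma^2,$$

*where $c'>c$. From $\hat\gamma$ one can construct $\hat z\in\mathscr C$ with $E|\hat z-z_0|\le C\sigma$, where $C$ depends only on $c$, $c'$ and $\mathscr C$.*

To prove the lemma, put $\alpha=c/c'^2$ and define $\epsilon$ by $1-3\epsilon=(1-c^2/c'^2)^{1/2}$. Expanding the square shows that

$$|z-\alpha\gamma(z)-z_0|\le(1-3\epsilon)|z-z_0|.$$

Let $r_j=(1-\epsilon)^j\operatorname{diam}\mathscr C$, and let $\Gamma_j$ be a maximal $\epsilon r_j$-separated subset of $\mathscr C$. Start from any $y_0\in\Gamma_0$. Project $y_j-\alpha\hat\gamma(y_j)$ onto $\mathscr C$, and let $y_{j+1}$ be a nearest point of $\Gamma_{j+1}$. Put $\hat z=y_j$ for the first $j$ with $|y_{j+1}-y_j|>2r_j$, and $\hat z=\lim y_j$ if there is no such $j$.

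Let $A_j$ be the event that $\alpha|\hat\gamma-\gamma|\le\epsilon r_j$ at every point of $\Gamma_j$ within $r_j$ of $z_0$. The number of such points is bounded, so $P(A_j^c)\le C\sigma^2/r_j^2$. On $A_0\cap\dots\cap A_{J-1}$, induction gives $|y_j-z_0|\le r_j$ for $j\le J$. The procedure then does not stop before step $J$, and

$$|\hat z-z_0|\le r_J+2\sum_{j\ge J}r_j\le Cr_J.$$

The exceptional probability is at most $C\sigma^2/r_J^2$. Hence $P(|\hat z-z_0|>u)\le C\sigma^2/u^2$ for all $u>0$, and integration proves the lemma.

We apply it with $\mathscr C=\mathscr Z$. For $i=2$ take $\gamma=\nabla_zV(0,\cdot)$ and use Theorem 2.1. For $i=1$ take $\gamma=K^{-1}\sum_k\nabla_zV(t_k,\cdot)$ and use Theorem 2.2. The conditions on $\gamma$ follow from (2.3) and the boundedness of second derivatives. In both cases we condition on subsample 1. Failure of (2.6) adds only $C/N$ to the risk.

For $i=0$ write $V=g(z)$. By (2.5), the product $(Y_w-Z_{w1})(Y_w-Z_{w2})$ has mean $g(z)+O(n^{-2\nu_1})$, and its variance is bounded. [Such products appear in Liitiäinen, Corona and Lendasse (2010).] Average it over the anchors of subsample 3 on each design line, and fit a local polynomial in $z$ of degree $l$ with bandwidth $b_0$. The fitted gradient has mean squared error at most

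$$C\{b_0^{2\nu_2-2}+n^{-4\nu_1}b_0^{-2}+(Nb_0^{q+2})^{-1}\}\le Cb_0^{2\nu_2-2},$$

and Lemma 2.2 applies again. This proves (2.9).

For (2.10), let $x(z)$ be the root of $f(\cdot,z)$. Condition on subsamples 1 to 4, and apply Lemma 2.2 on $[0,1]$ to $\gamma=f(\cdot,\hat z_i)$, using the local polynomial estimator from subsample 5 with bandwidth $N^{-1/(2\nu_1+d)}$. This gives $E|\hat x_i-x(\hat z_i)|\le CN^{-\nu_1/(2\nu_1+d)}$. Finally,

$$c|x(\hat z_i)-x_0|\le|f(x_0,\hat z_i)|\le C|\hat z_i-z_0|.\qquad\square$$

**3. Optimal rates of convergence.** We now prove that no estimator improves on Theorem 2.3. To ensure that the classes are rich enough, we assume that $c\le\frac12$ and that $B$ exceeds a constant depending only on $q$, $\nu_1$ and $\nu_2$.

THEOREM 3.1. *Let $\nu_1>0$, $\nu_2>2$ and $i\in\{0,1,2\}$, and let the errors be standard normal. There is a constant $c_0>0$ such that, for all large $n$ and every estimator $\hat z$,*

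$$\sup_{f\in\mathscr F,\,V\in\mathscr V_i}E|\hat z-z_0|\ge c_0N^{-(\nu_2-1)/e_i}. \tag{3.1}$$

*If $\nu_1\ge1$ then, for every estimator $\hat x$,*

$$\sup_{f\in\mathscr F',\,V\in\mathscr V_i}E|\hat x-x_0|\ge c_0\max\{N^{-\nu_1/(2\nu_1+d)},\ N^{-(\nu_2-1)/e_i}\}. \tag{3.2}$$

REMARK 3.1. For $i=1$, all variance functions in the proof have the form (1.1). Assuming an exact PERMIA therefore yields no better rate than (2.9).

REMARK 3.2. When $e_i=s_i$, the two hypotheses used for (3.1) have the same mean function, and it is nondecreasing in $x$. So the loss which occurs when $e_1>e_0$ would remain even if $f$ were known and monotone. It arises because a rough mean can almost avoid the values at which neighbouring control settings could be compared.

PROOF OF (3.1). Put $b=b_i$, $z_*=(\frac12,\dots,\frac12)$ and $v=(z-z_*)/b$. Let $\psi$ be infinitely differentiable, with $0\le\psi\le\frac14$, $\psi(v)=(2+v_1)/16$ for $|v|\le1$, and $\psi(v)=0$ for $|v|\ge2$. For a small constant $0<\eta<1$, define

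$$g_0(z)=1+\tfrac12|z-z_*|^2,\qquad g_1(z)=g_0(z)+\eta b^{\nu_2}\psi(v),\qquad f_0(x,z)=4x-2+(z^{(1)}-\tfrac12),$$

where $z^{(1)}$ is the first coordinate of $z$. The Hessian of $g_1$ is $I+O(b^{\nu_2-2})$, so $g_0,g_1\in\mathscr V_0$. Their minimizers are $z_*$ and $z_*-(\eta b^{\nu_2-1}/16,0,\dots,0)$.

It suffices to find two models, or mixtures of models, which have these two values of $z_0$ and whose distributions are at total variation distance at most $\frac12$. The maximum risk of any estimator is then at least a quarter of the distance between the two values.

Suppose first that $e_i=s_i$, so that $Nb^{s_i}=1$. We shall construct $f\in\mathscr F$ and $V\in\mathscr V_i$ with the following two properties.

(a) $V(0,\cdot)$ has the same minimizer as $g_1$.

(b) $|V\{f(w),z\}-g_0(z)|\le C\eta b^{\nu_2}$, and this difference vanishes at all but $CNb^{s_i-2\nu_2}$ design points.

By (b), the Kullback–Leibler divergence between the models $(f,g_0)$ and $(f,V)$ is at most $C\eta^2$. Pinsker's inequality then completes the argument, for small $\eta$.

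Let $\omega$ be infinitely differentiable, with $0\le\omega\le1$, $\omega=1$ on $[-3,3]$ and $\omega=0$ outside $[-4,4]$. If $i=0$, or if $i=1$ and $\nu_1\ge1$, take $f=f_0$ and $V=g_1$. The exceptional points number at most $CNb^q$. If $i=2$ and $\nu_1\ge1$, take $f=f_0$ and $V=g_0+\omega(t/b)(g_1-g_0)$. They then number at most $CNb^{q+1}$.

Now let $\nu_1<1$, so that $\kappa=1/\nu_1>1$. We use a staircase. Put $J=\lceil2/b\rceil$ and divide $[0,1]$ into $2J$ equal intervals. Let $A(0)=-Jb$. On each interval let $A$ rise linearly by $b$ over an initial segment of length $b^\kappa$, called a riser, and then stay constant. If $|x-x'|\le b^\kappa$ then

$$|A(x)-A(x')|\le b^{1-\kappa}|x-x'|\le|x-x'|^{\nu_1}.$$

Otherwise $|A(x)-A(x')|\le2Jb|x-x'|+b\le6|x-x'|^{\nu_1}$. Since $b\psi(v)$ has bounded gradient in $z$, the function

$$f(x,z)=A(x)+b\psi(v)$$

belongs to $\mathscr F$. Unless $x$ lies on a riser, $f(x,z)/b-\psi(v)$ is an integer.

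Let $\chi$ be infinitely differentiable with period 1, and with $\chi(u)=u$ for $|u|\le\frac14$. Define

$$\Phi(t,y)=y-\eta b^{\nu_2}\chi(t/b)\,\omega\{(y-1)/b^2\},\qquad V_1(t,z)=\Phi\{t,g_1(z)\}.$$

Then $\partial\Phi/\partial y=1+O(b^{\nu_2-2})$. Hence $g_1$ is a PERMIA, and (2.3) holds for all $t$, with $z_0$ the minimizer of $g_1$. Moreover $V_1-g_0=\eta b^{\nu_2}H(t/b,v)$, where

$$H(u,v)=\psi(v)-\chi(u)\,\omega\{\tfrac12|v|^2+\eta b^{\nu_2-2}\psi(v)\}.$$

The derivatives of $H$ of each order are bounded uniformly in $b$, so $V_1\in\mathscr V_1$ for small $\eta$.

The function $H$ vanishes for $|v|\ge3$. It also vanishes when $u-\psi(v)$ is an integer, because then $\chi(u)=\psi(v)$, and the factor $\omega$ equals 1 on the support of $\psi$. So the two variances differ only where $|v|<3$ and $x$ lies on a riser. By (2.4), the number of such design points is at most

$$2J(nb^\kappa+1)(6nb+1)^q\le CNb^{q+\kappa-1}.$$

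This gives (a) and (b) for $i=1$. For $i=2$ take the same $f$ and $V=g_0+\omega(t/b)(V_1-g_0)$. Only a bounded number of risers now contribute, and the count becomes $CNb^{q+\kappa}$, as required.

Suppose finally that $e_i=d\nu_2/(2\nu_1)$, so that $b^{\nu_2}=n^{-2\nu_1}$. Here we use the moment-matching device of Wang, Brown, Cai and Levine (2008), within $\mathscr V_0$. Choose an integer $r$ with $2r\nu_1>d$. By Gaussian quadrature, there are independent, identically distributed, bounded variables $\xi_w$ whose first $2r-1$ moments are standard normal. Let $\varphi$ be infinitely differentiable and supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. Put

$$\sigma_w^2=g_1(z)-g_0(z)\le\eta n^{-2\nu_1},\qquad f=f_0+\sum_w\sigma_w\xi_w\,\varphi\{n(\cdot-w)\}.$$

The summands have disjoint supports, so $f\in\mathscr F$ for small $\eta$. Under the mixture of the models $(f,g_0)$, the responses are independent and

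$$Y_w=f_0(w)+\sigma_w\xi_w+g_0(z)^{1/2}\varepsilon_w.$$

Under $(f_0,g_1)$ they have the same representation with standard normal $\xi_w$. If $p$ is the $N\{0,g_0(z)\}$ density, Taylor's formula gives

$$\int\Big|p(y-u)-\sum_{j<2r}(-u)^jp^{(j)}(y)/j!\Big|\,dy\le Cu^{2r}.$$

Substitute $u=\sigma_w\xi_w$ and take expectations. The sums agree under the two hypotheses, so the two laws of $Y_w$ are at distance at most $C\sigma_w^{2r}$. The joint laws are at distance at most $CNn^{-2r\nu_1}$, which tends to zero. □

PROOF OF (3.2). Put $h=N^{-1/(2\nu_1+d)}$ and $w_*=(\frac12,z_*)$. Take $V=g_0$, and compare the means $f_0$ and $f_0+\eta h^{\nu_1}\varphi\{(\cdot-w_*)/h\}$. Both lie in $\mathscr F'$ for small $\eta$. The divergence is at most $C\eta^2$, and the two values of $x_0$ differ by at least $\eta h^{\nu_1}/B$. This gives the first term.

If $e_i=s_i$, the two models used for (3.1) both have mean $f_0\in\mathscr F'$, and their values of $x_0$ differ by $\eta b_i^{\nu_2-1}/64$. This gives the second term. If $e_i>s_i$, then $b_i^{\nu_2-1}\le b_i^{\nu_2/2}=n^{-\nu_1}\le h^{\nu_1}$, and the first term dominates. □

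**4. Transformed response case.** Box (1988) obtains a PERMIA by transforming the response. We consider a version of his model in which neither the transformation nor the error distribution is specified:

$$Y_w=T\{\mu(x,z)+g(z)^{1/2}\varepsilon_w\}. \tag{4.1}$$

Here $T$ is strictly increasing, and the errors are independent with common distribution function $F$, where $F(0)=\frac12$. If the median is put on target, then reducing $g$ moves every realization of $Y$ towards the target without crossing it. With that adjustment, the minimizer $z_0$ of $g$ is optimal for every loss which increases away from the target on each side.

Let $y_-<y_+$ be known specification limits. We fix the latent scale by requiring $T(-1)=y_-$ and $T(1)=y_+$, and assume nothing else about $T$. Suppose that $\mu\in\mathscr F$, so that the signal factor can drive the median to either limit. Suppose that $g\in\mathscr V_0$ and $g\ge c$. Suppose also that $F$ is $\nu_2$-smooth and that $F'\ge p_0$, for a given positive continuous function $p_0$. No moments are required. We record only the gauge reading

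$$U_w=I(Y_w>y_+)-I(Y_w<y_-).$$

Performance measures based on two opposite failure modes also occur in the operating window method; see Joseph and Wu (2002).

THEOREM 4.1. *Let $\nu_1\ge1$ and $\nu_2>2$. There is an estimator $\hat z$, depending on the data only through the $U_w$, such that*

$$E|\hat z-z_0|\le CN^{-(\nu_2-1)/e_0}$$

*uniformly over all $T$, $F$, $\mu$ and $g$ satisfying these conditions. The estimator and the constant may also depend on $p_0$.*

REMARK 4.1. Suppose that $B$ and $c$ are as in Section 3 and that the standard normal distribution satisfies the conditions on $F$. Then (3.1) with $i=0$ shows that this rate is optimal. It could not be improved by observing the $Y_w$ exactly and knowing that $T$ is linear and $F$ normal.

PROOF OF THEOREM 4.1. Write $\sigma=g(z)^{1/2}$ and $a=(1-\mu)/\sigma$. The mean and variance of $U_w$ are

$$t=1-F(a)-F(a-2/\sigma),\qquad 2\{1-F(a)\}-t-t^2. \tag{4.2}$$

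For fixed $\sigma$, the map $a\mapsto t$ is a decreasing bijection from $\mathbb R$ onto $(-1,1)$. Hence the variance is a function $\Psi(t,\sigma)$.

Let $t_0>0$ be the smaller of the integrals of $p_0$ over $[-2B^{-1/2},0]$ and $[0,2B^{-1/2}]$. If $a\le0$ then $t\ge t_0$, and if $a\ge2/\sigma$ then $t\le-t_0$. By (2.2) for $\mu$, the mean of $U_w/t_0$ therefore satisfies (2.2). By the chain rule it is $\min(\nu_1,\nu_2)$-smooth, with a larger constant in place of $B$.

The same inequalities show that $0\le a\le2/\sigma$ when $|t|\le t_0$. On this range $p_+=F'(a)$ and $p_-=F'(a-2/\sigma)$ are bounded above and away from zero. By the implicit function theorem, $\Psi$ is $\nu_2$-smooth on $[-t_0,t_0]\times[c^{1/2},B^{1/2}]$, with a uniform constant. Differentiating (4.2) at fixed $t$ gives

$$\frac{\partial a}{\partial\sigma}=-\frac{2p_-}{\sigma^2(p_++p_-)},\qquad\frac{\partial\Psi}{\partial\sigma}=\frac{4p_+p_-}{\sigma^2(p_++p_-)}\ge\frac1C.$$

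Thus, for $|t|\le t_0$, the gradient in $z$ of $\Psi\{t,g(z)^{1/2}\}$ is $\nabla g(z)$ multiplied by a positive factor bounded away from zero. Condition (2.3) for $g$ passes to this function, with the same $z_0$.

Since $\mu$, $\sigma$ and $1/\sigma$ are bounded, each of the three values of $U_w$ has probability bounded away from zero. The standardized readings therefore have bounded fourth moments. So the variables $U_w/t_0$ follow model (2.1) with variance function in $\mathscr V_1$, for modified constants $B$ and $c$, and with $\nu_1$ replaced by $\min(\nu_1,\nu_2)\ge1$. Condition (1.4) holds. The exponent $e_1$ for this model is

$$\max\Big\{2\nu_2+q,\ \frac{d\nu_2}{2\nu_1},\ \frac d2\Big\}=e_0,$$

and Theorem 2.3 gives the result. □
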